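# SUM-OF-SQUARES VERIFICATION OF SIGMOID-LIKE NEURAL NETWORKS: DEGREE POLYLOGARITHMIC IN THE INVERSE MARGIN AT FIXED DIMENSION AND DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rational relaxations make robustness verification of sigmoid-like networks complete in the limit, but they leave a nonconvex problem to be solved. We prove that the standard sum-of-squares relaxation of this problem is already complete at small degree. Consider a network with $d$ inputs, $m$ hidden layers of width at most $n$ (where $n\ge d$), rational parameters bounded by $\beta\ge1$, and margin at least $\gamma\in(0,1/2]$ on the cube $[-1,1]^d$. One semidefinite program per opponent class, of size $(mn\beta+\log(1/\gamma))^{O(md^7)}$, certifies robustness without branching or optimality conditions. The size is polynomial when $d$ and $m$ are fixed.

The core is an effective Positivstellensatz. If $\nu$ normalized polynomial inequalities of degree $r$ are infeasible on the cube with margin $\gamma$, they have a sum-of-squares refutation of degree $(2^d\nu r\log(1/\gamma))^{O(d^5)}$. The general bounds known to us are polynomial in $1/\gamma$ or are towers of exponentials. For integer systems on the cube, ours is singly exponential in the dimension and polynomial in the bit size.

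## 1 INTRODUCTION

Small input perturbations can change the prediction of a neural network (NN). Formal verification seeks a proof that this does not happen in a given region (Katz et al., 2017). A verifier is sound if its certificates are correct, and complete if every robust instance receives one.

For the logistic sigmoid and the hyperbolic tangent, sound verifiers usually rely on linear or quadratic bounds (Zhang et al., 2022; Fazlyab et al., 2022). These lose precision, which branch and bound then recovers (Shi et al., 2025). Anonymous (2027) recently proposed a different route: enclose each activation between rational functions of order $k$, and increase $k$. The relaxed margin of a robust instance eventually becomes positive. However, proving that a rational function is positive is still a nonconvex problem. That work passes it to a global solver and lists sign determination and the choice of the order as future work.

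The natural convex tool for this step is a sum-of-squares (SOS) certificate, which a semidefinite program (SDP) can find. Existing degree bounds do not match the speed of the rational relaxations. Margin $\gamma$ requires only order $O(\log(1/\gamma))$, but the usual SOS bounds are powers of $1/\gamma$. The general margin-independent bound is triply exponential in the degree, even in fixed dimension (Lombardi et al., 2020). Either bound forfeits what the rational relaxation has gained.

In this paper, we show that this loss is avoidable. Let $p$ be the numerator of the relaxed margin. We treat the existence of a counterexample, $p(x)\le0$, as a constraint, and refute it by an identity

$$s_{d+1}\,p=1+s_0+\sum_{j=1}^d s_j\,(1-x_j^2),\qquad s_0,\dots,s_{d+1}\text{ SOS}. \tag{1}$$

This displays $p$ as a quotient of manifestly positive functions on the cube. Our contributions are the following.

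1. We bound the degree of SOS refutations on the cube by $(2^d\nu r\log(1/\gamma))^{O(d^5)}$, with no genericity or regularity assumption (Theorem 4.6). For integer data of bit size $\tau$, the degree is $(\nu r\tau)^{O(d^6)}$ (Corollary 4.7).

2. We obtain a sound and complete verifier whose only optimization step is an SDP. At fixed input dimension and depth, it certifies a robust instance in time polynomial in the network's encoding length, the parameter magnitude, and $\log(1/\gamma)$ (Theorem 5.1).

3. We show that the multiplier $s_{d+1}$ is essential. If it must be constant, degree $\gamma^{-\Omega(1)}$ is necessary for a fixed hidden layer with two inputs (Proposition 6.1).

## 2 Related Work

Limits of convex NN relaxations are studied by Salman et al. (2019) and Mao et al. (2026). They concern relaxations of single neurons or of limited groups of layers, and do not apply to Eq. (1). Newton & Papachristodoulou (2023) apply polynomial optimization to NN verification. Isac et al. (2023) relate exact verification to the real exponential field.

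SOS refutations go back to Stengle (1974) and Putinar (1993), and their use in SDPs to Lasserre (2001) and Parrilo (2003). Degree bounds polynomial in $1/\gamma$ are known with a prescribed multiplier (Reznick, 1995) and without one (Baldi & Mourrain, 2023). See Blomenhofer et al. (2026) and Heijmans-Kuryatnikova et al. (2026) for recent work. Without a multiplier, polynomial dependence is necessary (Stengle, 1996; Baldi & Slot, 2024). Bach & Rudi (2023) obtain faster convergence under nondegeneracy conditions at the minimizer. With a free multiplier, Hilbert (1893) gives polynomial bounds in two variables. In general, Lombardi et al. (2020) give a tower of five exponentials. Their theorem needs neither compactness nor a margin, so ours does not subsume it.

Small SDPs can also be obtained by adding optimality conditions, typically after a perturbation (Jibetean & Laurent, 2005; Nie et al., 2006; Magron et al., 2023). Those identities establish positivity at the critical points and give no degree bound for Eq. (1). Our proof borrows the descent through critical loci and the deformation by high powers from real algebraic algorithms (Basu et al., 2006). It also uses a complex analogue of Thom's lemma and the rational approximation of Newman (1964). These devices occur only in the analysis.

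## 3 Preliminaries

**Neural Networks** We consider $f=h^{(m+1)}\circ\sigma\circ h^{(m)}\circ\dots\circ\sigma\circ h^{(1)}$, where $h^{(\ell)}(x)=W^{(\ell)}x+b^{(\ell)}$ has rational entries and $\sigma(y)=1/(1+e^{-y})$ acts componentwise. The number $n$ bounds the input dimension $d$ and all hidden widths. Since $\tanh y=2\sigma(2y)-1$, tanh networks are covered after enlarging the parameters by a factor $O(n)$.

**Robustness** We absorb the center and radius of the $l_\infty$-ball into $h^{(1)}$, so that the input region is $X=[-1,1]^d$. Let $\beta\ge1$ bound the absolute values of the resulting weights and biases. For a target class $t$ and an opponent $t'$, put $F=f_t-f_{t'}$. The NN is robust against $t'$ if $F>0$ on $X$. By compactness, this means $F\ge\gamma$ on $X$ for some $\gamma\in(0,1/2]$.

**Rational Relaxations** Let $E_k(y)=\sum_{i<2k}y^i/i!$. With expansion point $0$, the relaxations of Anonymous (2027) are

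$$\sigma_l(y,k)=1-\frac1{1+E_k(y)},\qquad \sigma_u(y,k)=\frac1{1+E_k(-y)}. \tag{2}$$

**Notation** Logarithms have base two, and all constants in $O(\cdot)$ are absolute. We write $\|x\|$ for the maximum norm and $\|g\|_1$ for the sum of the absolute values of the coefficients of $g$. A rational map comes with a chosen numerator and denominator, and is *defined* where the denominator is nonzero. It is *real* if both have real coefficients. The degree of a trigonometric polynomial is its largest degree in one variable.

## 4 Sum-of-Squares Refutations of Low Degree

A robust instance has no real counterexample, but it may have complex ones very close to real space. We construct a short list of polynomials that tell each complex counterexample apart from its conjugate, and then convert that list into a certificate. Proofs are in Appendix A.

**Definition 4.1** (Separation)**.** A complex polynomial $u$ *separates* a point $z$ if one of $|u(z)|$ and $|u(\bar z)|$ exceeds ten times the other. A family separates $z$ if one of its members does.

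Separation can be pulled back. If a real rational map $a/b$ is defined at $z$ and $u$ separates its value there, then $b^{\deg u}u(a/b)$ separates $z$.

**Lemma 4.2** (From separation to squares)**.** *Let $E\ge d+1$, and let $P$ be a real polynomial of degree at most $E$ that is positive on $\mathbb R^d$. Suppose that a family of at most $E$ polynomials of degree at most $E$ separates every point of $V=\{(x,w)\in\mathbb C^{d+1}:w^2+P(x)=0\}$. Then $sP$ is SOS for some nonzero SOS polynomial $s$ of degree $E^{O(d)}$.*

Next, we show that an unseparated point can be rounded using a short list of real rational functions.

**Lemma 4.3** (Rounding)**.** *Let $K,L\ge3$ be integers. Let $G\in\mathbb R[y_1,\dots,y_j,t]$, with $0\le j\le d$, have degree at most $K$ and positive degree in $t$. There are a set of real rational functions of $y$ (the roundings) and a set of complex polynomials in $(y,t)$ (the tests), both of size $(KL)^{O(d)}$ and degree $(KL)^{O(1)}$, with the following property.*

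*Let $(y,t)\in\mathbb C^{j+1}$. Assume that the leading coefficient of $G$ in $t$ is nonzero at $y$, and that $t$ and all roots of $G(y,\cdot)$ have modulus at most $2^L$. Let $\rho$ be the distance from $t$ to the nearest root. If no test separates $(y,t)$, then some rounding $\phi$ is defined at $y$ and satisfies*

$$|\phi(y)-t|\le\rho/L+2^{-L}.$$

For $j=0$, the roundings are real constants. Taking $G=t$, we see that an unseparated number with $|t|\le2^L$ is *nearly real*:

$$|\operatorname{Im}t|\le|t|/L+2^{-L},\qquad\text{and hence}\qquad\operatorname{Re}(t^2)\ge|t|^2/2-4^{1-L}. \tag{3}$$

The main step moves an unseparated counterexample along algebraic curves, gaining one equation at a time. After $d$ stages it is close to a real point, which is impossible. Rounding after every move prevents the degree from growing with the number of moves.

**Theorem 4.4** (Separating family)**.** *Let $r,\tau\ge1$ be integers. Let $g\in\mathbb Z[x_1,\dots,x_d]$ be nonnegative on $\mathbb R^d$, with $\deg g\le r$ and $\|g\|_1\le2^\tau$. Some family of size and degree $(2^dr\tau)^{O(d^4)}$ separates every $z\in\mathbb C^d$ with $\|z\|\le1$ and $\operatorname{Re}g(z)\le-2$.*

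Together with Lemma 4.2, this gives a certificate on the torus, from which our main theorem follows. In both statements, $r\ge1$ and $0<\gamma\le1/2$.

**Theorem 4.5.** *Let $Q$ be a real trigonometric polynomial in $d$ variables, of degree at most $r$, with $\gamma\le Q\le1$. Then $sQ=1+s'$, where $s,s'$ are sums of squares of real trigonometric polynomials, have degree at most $D$, and are bounded by $2^D$, for some $D=(2^dr\log(1/\gamma))^{O(d^5)}$.*

**Theorem 4.6** (Effective Positivstellensatz)**.** *Let $g_1,\dots,g_\nu$ be real polynomials of degree at most $r$ with $|g_i|\le1$ on $X$. Suppose that $\min_ig_i(x)\le-\gamma$ for every $x\in X$. Put $g_{\nu+j}=1-x_j^2$. Then*

$$-1=s_0+\sum_{i=1}^{\nu+d}s_ig_i \tag{4}$$

*for SOS polynomials $s_i$ of degree at most $D$ with coefficients bounded by $2^D$, where*

$$D=(2^d\nu r\log(1/\gamma))^{O(d^5)}.$$

**Corollary 4.7.** *Let $g_1,\dots,g_\nu$ have degree at most $r$, where $r\ge2$, and integer coefficients of bit size at most $\tau$. If the inequalities $g_i\ge0$ have no common solution in $X$, then Eq. (4) holds with degree $(\nu r\tau)^{O(d^6)}$.*

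*Proof.* The set of $\lambda$ for which some $x\in X$ satisfies all $g_i(x)\ge-\lambda$ is a closed half-line with a positive endpoint. Eliminating one block of $d$ quantifiers describes it by integer polynomials of bit size $\tau r^{O(d)}$ (Basu et al., 2006, Theorem 14.16). The endpoint is therefore at least $2^{-\tau r^{O(d)}}$. Rescale the $g_i$ and apply Theorem 4.6. □

## 5 Verification of Neural Networks

We now apply Theorem 4.6 to the relaxed margin. Keeping the input symbolic, set $x_l^{(1)}=x_u^{(1)}=x$ and

$$y_l^{(\ell)}=W_+^{(\ell)}x_l^{(\ell)}+W_-^{(\ell)}x_u^{(\ell)}+b^{(\ell)},\qquad x_l^{(\ell+1)}=\sigma_l(y_l^{(\ell)},k).$$

Upper bounds are defined by exchanging $l$ and $u$. Here $W_+$ and $W_-$ retain the positive and the negative entries of $W$. The relaxed margin is

$$F_k=y_l^{(m+1,t)}-y_u^{(m+1,t')}=p_k/q_k .$$

Its denominator is $q_k=q^{(m)}$, where $q^{(0)}=1$ and

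$$q^{(\ell)}=\prod_i\big(q^{(\ell-1)}\big)^{4k-2}\big(1+E_k(y_l^{(\ell,i)})\big)\big(1+E_k(-y_u^{(\ell,i)})\big).$$

**Verification Program** We look for SOS polynomials $s_0,\dots,s_{d+1}$ of degree at most $D$ with

$$\Big\|\,s_{d+1}p_k-1-s_0-\sum_{j=1}^ds_j(1-x_j^2)\Big\|_1\le\frac12. \tag{5}$$

This is an SDP in $d+2$ Gram matrices of order at most $(D+1)^d$. The tolerance permits rational solutions that can be checked exactly.

**Soundness and Completeness** Put $R=(2n+1)\beta$ and $k^*=\max\{3R,\log(2R^m/\gamma)\}$.

**Theorem 5.1.** *There is an absolute integer $C$ such that the following hold for $k\ge3R$ and $D=(nk)^{Cmd^6}$.*

1. *If System (5) is feasible, then the NN is robust against $t'$.*
2. *If $F\ge\gamma$ on $X$ and $k\ge k^*$, then System (5) is feasible, even with residual zero. A rational solution of System (5) can be found in time polynomial in $(D+1)^d$ and the encoding length of the NN.*

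The verifier thus has one parameter. It increases $k$ from $\lceil3R\rceil$ and tries System (5), without needing to know $\gamma$. On a robust instance it stops by order $\lceil k^*\rceil$, where the SDP has size $(mn\beta+\log(1/\gamma))^{O(md^7)}$.

## 6 Comparison with Multiplier-Free Certificates

Minimizing $p_k$ with the usual SOS hierarchy corresponds to a constant multiplier in Eq. (1). This restriction costs an exponential factor in $\log(1/\gamma)$.

**Proposition 6.1.** *There are a fixed hidden layer with two inputs and $56$ sigmoid neurons, and constants $\beta,c>0$, with the following property. For every sufficiently small $\gamma>0$, some output layer with parameters bounded by $\beta$ has margin at least $\gamma$, yet for all $k\ge k^*$ every SOS identity $p_k=s_0+\sum_js_j(1-x_j^2)$ has degree at least $c\gamma^{-1/28}$.*

On the same instances, Theorem 5.1 gives degree $\log^{O(1)}(1/\gamma)$.

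**Concluding Remarks and Limitations** Our results are theoretical. The exponents are unoptimized and far too large for image classifiers. The bound depends on the magnitude of the parameters and is exponential in the depth. The verifier does not terminate on non-robust instances unless it is paired with another procedure. Finally, the sign of $p_k$ can already be decided in polynomial time in fixed dimension by critical-point methods. What is new is that the plain SOS relaxation suffices, and yields a short identity valid at every input.

## 7 Conclusion

At fixed input dimension and depth, the fast convergence of rational relaxations survives convexification, provided that the negated specification is given its own multiplier. The underlying degree bound holds for arbitrary polynomial systems on a cube. Our argument does not determine the best exponent, nor whether Theorem 4.6 has a singly exponential version independent of the margin.

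## REFERENCES

Anonymous. Verification of sigmoid-like neural networks via symbolic relaxation. Submitted to *ICLR*, 2027.

F. Bach and A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. *SIAM J. Optim.*, 2023.

L. Baldi and B. Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. *Math. Program.*, 2023.

L. Baldi and L. Slot. Degree bounds for Putinar's Positivstellensatz on the hypercube. *SIAM J. Appl. Algebra Geom.*, 2024.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

M. Fazlyab, M. Morari, and G. J. Pappas. Safety verification and robustness analysis of neural networks via quadratic constraints and semidefinite programming. *IEEE Trans. Autom. Control*, 2022.

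M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

O. Heijmans-Kuryatnikova, J. C. Vera, and L. F. Zuluaga. Degree bounds for Positivstellensätze of general semialgebraic sets. arXiv:2605.15821, 2026.

D. Hilbert. Über ternäre definite Formen. *Acta Math.*, 1893.

O. Isac, Y. Zohar, C. Barrett, and G. Katz. DNN verification, reachability, and the exponential function problem. arXiv:2305.06064, 2023.

D. Jibetean and M. Laurent. Semidefinite approximations for global unconstrained polynomial optimization. *SIAM J. Optim.*, 2005.

G. Katz, C. Barrett, D. Dill, K. Julian, and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. In *CAV*, 2017.

J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 2001.

H. Lombardi, D. Perrucci, and M.-F. Roy. An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem. *Mem. Amer. Math. Soc.*, 2020.

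V. Magron, M. Safey El Din, and T.-H. Vu. Sum of squares decompositions of polynomials over their gradient ideals with rational coefficients. *SIAM J. Optim.*, 2023.

Y. Mao, Y. Zhang, and M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. In *ICLR*, 2026.

T. S. Motzkin. The arithmetic-geometric inequality. In *Inequalities*. Academic Press, 1967.

D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.

M. Newton and A. Papachristodoulou. Sparse polynomial optimisation for neural network verification. *Automatica*, 2023.

J. Nie, J. Demmel, and B. Sturmfels. Minimizing polynomials via sum of squares over the gradient ideal. *Math. Program.*, 2006.

P. A. Parrilo. Semidefinite programming relaxations for semialgebraic problems. *Math. Program.*, 2003.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.

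M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.*, 1993.

B. Reznick. Uniform denominators in Hilbert's seventeenth problem. *Math. Z.*, 1995.

H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. In *NeurIPS*, 2019.

C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2018.

Z. Shi, Q. Jin, Z. Kolter, S. Jana, C.-J. Hsieh, and H. Zhang. Neural network verification with branch-and-bound for general nonlinearities. In *TACAS*, 2025.

G. Stengle. A Nullstellensatz and a Positivstellensatz in semialgebraic geometry. *Math. Ann.*, 1974.

G. Stengle. Complexity estimates for the Schmüdgen Positivstellensatz. *J. Complexity*, 1996.

Z. Zhang, Y. Wu, S. Liu, J. Liu, and M. Zhang. Provably tightest linear approximation for robustness verification of sigmoid-like neural networks. In *ASE*, 2022.

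# A PROOFS

Auxiliary notation is local to each subsection. For a complex polynomial $u$, let $u^*$ have the conjugate coefficients, so that $|u^*(z)|=|u(\bar z)|$.

## A.1 PROOF OF LEMMA 4.2

*Proof.* If $P$ is a square, take $s=1$. Otherwise $V$ is irreducible.

**Bounded functions:** Discard the members of the family that vanish on $V$, and write the others as $u_i=a_i+\mathrm i b_i$, $1\le i\le N$, with $a_i,b_i$ real. Put

$$h_i=\frac{a_i^2}{a_i^2+b_i^2}=\frac{(u_i+u_i^*)^2}{4u_iu_i^*}.$$

These are defined on a dense open subset of $V$, where separation gives $\max_i|h_i|>81/40>2$.

Let $T=CE^2$ for a large absolute integer $C$. Let $Y\subset\mathbb P^N$ be the closure of the image of $V$ under $[1:h_1^T:\dots:h_N^T]$. It has dimension $e\le d$ and, by Bézout's inequality, degree $\delta\le E(2TE^2)^d$. The image is dense in $Y$ for the Euclidean topology, so

$$|y_0|\le2^{-T}\max_{i\ge1}|y_i|\qquad\text{on }Y. \tag{6}$$

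**A well-conditioned projection:** The Chow form of $Y$ is a homogeneous polynomial of degree $(e+1)\delta$ in the coefficients of $e+1$ linear forms. It vanishes exactly when these forms have a common zero on $Y$. By Eq. (6), it does not vanish identically on forms in $y_1,\dots,y_N$. Choose such forms $\ell_0,\dots,\ell_e$, with coefficients in the closed unit disc, that maximize its modulus.

Let $y\in Y$ satisfy $\max_{i\ge1}|y_i|=1$, and put $\eta=\max_j|\ell_j(y)|$. Changing one coefficient of each form by at most $\eta$ makes all of them vanish at $y$. Along this perturbation, the Chow form is a polynomial $\varphi(\lambda)$ with $\varphi(1)=0$. Homogeneity and maximality give $|\varphi(\lambda)|\le(1+3\eta)^{(e+1)\delta}|\varphi(0)|$ for $|\lambda|\le3$. The Schwarz lemma now gives $3\le(1+3\eta)^{(e+1)\delta}$, so $\eta\ge1/(3E\delta)$.

Hence $[y_0:\ell_0:\dots:\ell_e]$ is a finite projection of $Y$ onto a hypersurface of degree $\delta'\le\delta$. On that hypersurface, $|y_0|\le\epsilon\max_j|\ell_j|$, where $\epsilon=3E\delta2^{-T}$. Its equation has the form

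$$y_0^{\delta'}+\sum_{l\ge1}c_l(\ell)\,y_0^{\delta'-l}=0,$$

with $c_l$ homogeneous of degree $l$. By Vieta's formulas, $|c_l|\le(\delta\epsilon)^l$ on the unit polydisc. Cauchy's estimate gives $\|c_l\|_1\le(E\delta\epsilon)^l$. Substituting, we obtain on $V$

$$1+\sum_{1\le|\alpha|\le\delta}c_\alpha h^{T\alpha}=0,\qquad\sum_\alpha|c_\alpha|\le\sum_{l\ge1}(E^2\delta\epsilon)^l\le\frac12.$$

The last inequality holds by the choice of $T$. Since $V$ and the $h_i$ are defined over $\mathbb R$, we may replace the $c_\alpha$ by their real parts.

**Extracting squares:** Let $S=\prod_i(a_i^2+b_i^2)^{T\delta}$. Expanding the product shows that $S$, $Sh^{T\alpha}$ and $S(1-h^{T\alpha})$ are SOS polynomials. On $V$,

$$0=\Big(1-\sum_{c_\alpha<0}|c_\alpha|\Big)S+\sum_{c_\alpha>0}c_\alpha Sh^{T\alpha}+\sum_{c_\alpha<0}|c_\alpha|\,S(1-h^{T\alpha}).$$

This is a sum of squares of real polynomials of degree $E^{O(d)}$. They do not all vanish on $V$, because $S$ does not. Reduce them modulo $w^2+P$ to $v_j(x)+wv_j'(x)$. The part free of $w$ gives $\sum_jv_j^2=P\sum_jv_j'^2$, and $s=\sum_jv_j'^2$ is nonzero. □

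## A.2 PROOF OF LEMMA 4.3

*Proof.* We proceed in three steps.

**Derivatives distinguish roots:** Let $H$ be monic of degree $K'\le K$, with roots $a,b$ satisfying $|a-b|\le R$, where $R\ge1$. Suppose that $\theta\le1/4$ and

$$|H^{(l)}(b)-H^{(l)}(a)|\le|H^{(l)}(a)|/4+\theta\qquad(1\le l\le K'). \tag{7}$$

We claim that $|a-b|\le(4\theta)^{1/K}R$.

Put $A(t)=H(a+(b-a)t)$, $C(t)=A(t+1)-A(t)$, and $S=\max_{l\ge1}|A^{(l)}(0)|$. Then $C(0)=0$, and $|C^{(l)}(0)|\le S/4+\theta R^{K'}$ for all $l$. The Euler–Maclaurin identity gives $A'=\sum_{l\ge0}B_lC^{(l)}/l!$, where the Bernoulli numbers satisfy $\sum_l|B_l|/l!<2$. Applying it and its derivatives at $0$ yields $S\le2(S/4+\theta R^{K'})$. Thus $S\le4\theta R^{K'}$. Since $S\ge|a-b|^{K'}$, the claim follows.

**Approximating roots:** Call $y$ *allowed* if it meets the hypotheses on the leading coefficient and the roots. We construct a list of complex rational functions such that, for allowed $y$, each root $a$ of $G(y,\cdot)$ is within $2^{-L}$ of the value of a listed function.

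Let $H$ be $G$ divided by its leading coefficient. Take $R=2^{L+1}$ and $4\theta=R^{-2K}$, so that Eq. (7) implies $|a-b|\le2^{-L-1}$. The derivatives of $H$ at its roots have modulus at most $K!R^K$. Cover this range by $(KL)^{O(1)}$ closed discs, each of radius at most $(|\zeta|/4+\theta)/3$ for every point $\zeta$ in it. A bounded number of discs per dyadic annulus suffices.

Given $(y,a)$, let $\zeta_l$ and $\rho_l$ be the center and radius of the first disc containing $H^{(l)}(a)$. The tuple of chosen discs is determined by the signs of $(KL)^{O(1)}$ polynomials of degree at most $2K$ in the $2j+2$ real coordinates of $(y,a)$. Now $N$ polynomials of degree at most $E$ in $e$ variables realize at most $O(NE)^e$ sign patterns (Pollack & Roy, 1993). So only $(KL)^{O(d)}$ tuples occur.

As $b$ ranges over the roots, there are at most $K^2$ numbers $|H^{(l)}(b)-\zeta_l|/\rho_l$. One of the $K^2+1$ equally spaced points $\lambda\in[1,2]$ is at distance at least $1/(2K^2)$ from all of them. Define

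$$Q(t)=\prod_l\Big(1+\Big(\frac{H^{(l)}(t)-\zeta_l}{\lambda\rho_l}\Big)^{T}\Big),\qquad\psi(y)=\frac{\sum_bb/Q(b)}{\sum_b1/Q(b)},$$

where roots are counted with multiplicity. For a suitable $T=O(K^2(L+K))$, each $1/Q(b)$ is within $4^{-L}/(100K)$ of $1$ or of $0$. It is close to $1$ precisely when all $H^{(l)}(b)$ lie in the enlarged discs. This holds for $b=a$, and it implies Eq. (7). Hence $|\psi(y)-a|\le2^{-L}$.

If $M$ is the companion matrix of $H$, then

$$\psi=\frac{\operatorname{tr}(M\operatorname{adj}Q(M))}{\operatorname{tr}(\operatorname{adj}Q(M))}.$$

Clearing powers of the leading coefficient gives a fraction of degree $(KL)^{O(1)}$ that is defined at $y$. We list these functions for all tuples and all $\lambda$.

**Making the functions real:** Choose a set $Z$ of $O(L^3)$ points such that every $\zeta$ with $|\zeta|\le2^{L+2}$ is within $(|\zeta|/L+2^{-L})/200$ of $Z$. List the functions $\psi+\zeta=u/v$ with $\zeta\in Z$. Approximating the root nearest to $t$ shows that one of them has $v(y)\ne0$ and

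$$|t-u(y)/v(y)|\le(\rho/L+2^{-L})/100.$$

Take all $v$ and $tv-u$ as tests. If neither separates $(y,t)$, then $|v^*|\ge|v|/10$ and $|tv^*-u^*|\le10|tv-u|$ there. Thus $u^*/v^*$ is within $\rho/L+2^{-L}$ of $t$. So is the real rational function $\phi=(uv^*+u^*v)/(2vv^*)$, which we take as a rounding. □

## A.3 PROOF OF THEOREM 4.4

*Proof.* Put

$$M_j=2r\,3^{d-j},\qquad K=(2M_1)^{d+1},\qquad\delta=\frac{2^{-\tau-2r}}{3dK},\qquad\kappa=(\delta/2)^K.$$

**Step 1 (auxiliary equations):** Working downward in $j$, define

$$\Phi_j=(x_1,\dots,x_j,f_{j+1},\dots,f_d),\qquad J_j=\det D\Phi_j\qquad(0\le j\le d),$$

$$f_d=x_d^{M_d}+c_d+A_d\,g,\qquad f_j=x_j^{M_j}+c_j-A_jJ_j^2\quad(1\le j<d).$$

The integers $A_j\ge1$ and $1\le c_j\le K$ are chosen in Step 2. Note that $f_d\ge1$ on $\mathbb R^d$.

Since $2\sum_{l>j}M_l<M_j$, each $f_j$ is $x_j^{M_j}$ plus terms of lower total degree. Let $H_j=\max(1,\|f_{j+1}\|_1,\dots,\|f_d\|_1)$. Considering a coordinate of largest modulus gives

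$$\|x\|\le H_j+\|\Phi_j(x)\|\qquad(x\in\mathbb C^d). \tag{8}$$

In particular, $\Phi_j$ is proper. The leading terms also show that $\mathbb Z[x]$ is a free module over $\mathbb Z[\Phi_j]$, of rank $\prod_{l>j}M_l$. The determinant of multiplication by $a$ is therefore an integer polynomial

$$N_j[a](v)=\prod_{\Phi_j(x)=v}a(x),$$

where the fiber is counted with multiplicity. We use it for $a=J_j$, $a=f_jJ_j$ and $a=t-x_l$. By Eq. (8) and Cauchy's estimates, these polynomials have degree at most $K$ and coefficient norm at most $(2H_0)^{K^{O(1)}}$. Restricting to $v=(x_{\le j},0)$, we write

$$\Delta_j=N_j[J_j],\qquad B_j=N_j[f_jJ_j],\qquad G_{j,l}=N_j[t-x_l].$$

Each $G_{j,l}$ is monic in $t$.

**Step 2 (the constants):** Put $A_d=2^K$. For $j<d$, put

$$\kappa_j=\tfrac\kappa2\big(\|J_j\|_1(H_j+2)^K\big)^{-K},\qquad A_j=\lceil2^K/\kappa_j^2\rceil.$$

These depend only on $f_{j+1},\dots,f_d$ and $\kappa$.

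We have $\Delta_d=1$. Given $\Delta_j\not\equiv0$, we choose $c_j$ so that $\Delta_{j-1}\not\equiv0$. Fix $y$ with $\Delta_j(y,\cdot)\not\equiv0$, and consider the curve $x_{<j}=y$, $f_{j+1}=\dots=f_d=0$. On it, $J_j$ has finitely many zeros. Elsewhere $x_j$ is a local coordinate and $J_{j-1}=J_j\,df_j/dx_j$. By Eq. (8), $f_j/x_j^{M_j}\to1$ at infinity on the curve, so $f_j$ is constant on no component. Hence $J_{j-1}$ has finitely many zeros on the curve, and fewer than $K$ by Bézout's inequality. These zeros do not depend on $c_j$. Choose $c_j$ so that $f_j$ vanishes at none of them. Then $\Delta_{j-1}(y)\ne0$.

The same asymptotics show that $B_j$ has positive degree in $x_j$. Let $\ell_j(x_{<j})$ be its leading coefficient. Finally, $\log H_{j-1}\le K^{O(1)}(\tau+\log H_j)$, so $\log H_0\le\tau K^{O(d)}$.

**Step 3 (scales):** Put $R=2^KH_0$. Choose $\Lambda\ge4R+2/\kappa$, with $\log\Lambda\le\tau K^{O(d)}$, that bounds all of the following:

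- the $A_j$, and the coefficient norms of $f_j$, $J_j$ and the polynomials $N_j[a]$ above;
- the operator norms of the first and second derivatives of $\Phi_j$ and $f_j$ on $\|x\|\le R+1$;
- the norm of $(D\Phi_j)^{-1}$ at points of this ball where $|J_j|^2\ge1/(2A_j)$;
- the moduli of the roots of $B_j(y,\cdot)$ when $\|y\|\le2$ and $|\ell_j(y)|\ge\kappa$.

The last two bounds follow from Cramer's rule and Cauchy's root bound. On the ball of radius $\Lambda^2$, the polynomials in the first item have modulus and Lipschitz constant at most $\Lambda^{3K}$. Set

$$\theta_0=\Lambda^{-6K},\qquad\theta_j=\theta_{j-1}^{8K},\qquad L=\lceil100\log(1/\theta_d)\rceil^2.$$

Then $L\le\tau^2K^{O(d)}$, $L<1/\theta_1$, and $2^{-L}\le\theta_d^{100}$. All uses of Lemma 4.3 below have these parameters $K$ and $L$.

**Step 4 (the family):** A *shift* is a vector $\xi\in\delta\{1,\dots,3dK\}^d$. The *candidates* are the real rational maps $z\mapsto z+\xi$ and

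$$z\longmapsto\big(y,\ \phi(y),\ \phi_{j+1}(y,\phi(y)),\ \dots,\ \phi_d(y,\phi(y))\big),\qquad y=(z+\xi)_{<j}.$$

Here $\xi$ is a shift, $1\le j\le d$, $\phi$ is a rounding for $B_j$, and $\phi_l$ is a rounding for $G_{j,l}$.

If $J_j(x)\ne0$ and $t\in\mathbb C$, there is a holomorphic germ $\Gamma$ with

$$\Gamma(0)=x,\qquad\Phi_j(\Gamma(\lambda))=(1-\lambda)\Phi_j(x)+\lambda\,(x_{<j},t,0). \tag{9}$$

Let $T_j(x,t)$ be its Taylor polynomial of order $L$, evaluated at $\lambda=1$. Repeated differentiation of Eq. (9) shows that $T_j$ is a real rational map of degree $O(KL)$ whose denominator is a power of $J_j$.

For every candidate $x=x(z)$, we pull back the following tests from Lemma 4.3.

| Tests for | Pulled back along |
|---|---|
| the polynomial $t$ | $x_j^{M_j/2}$, $J_j(x)$ and $f_j(x)$ |
| $B_j$ | $(x_{<j},x_j+h)$, for powers of two $h\in[2^{-L},2^L]$ |
| $G_{j,l}$, for $l>j\ge1$ | $(x_{<j},\phi,T_j(x,\phi)_l)$, for roundings $\phi=\phi(x_{<j})$ for $B_j$ |
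| $G_{0,l}$ | $x_l$ |

This gives $(KL)^{O(d^2)}$ polynomials of degree $(KL)^{O(1)}$, which is within the claimed bound. Suppose that none separates a point $z$ with $\|z\|\le1$ and $\operatorname{Re}g(z)\le-2$. From now on, "candidate" means the value at $z$ of a candidate defined there. At every candidate of norm at most $\Lambda^2$, the three quantities in the first row satisfy Eq. (3).

**Step 5 (a good shift):** Let $Q$ be a nonzero integer polynomial of degree at most $K$. Then $|Q(z+\xi)|\ge\kappa$ for all but a fraction $1/(3d)$ of the shifts. This follows by induction on the variables, passing to leading coefficients as in the Schwartz–Zippel lemma: each complex root is at distance less than $\delta/2$ from at most one grid point.

By a union bound, some $\hat z=z+\xi$ satisfies

$$|\Delta_j(\hat z_{\le j})|\ge\kappa,\qquad|\ell_j(\hat z_{<j})|\ge\kappa\qquad(1\le j\le d).$$

Also $\|\hat z\|\le2$ and $\operatorname{Re}g(\hat z)\le-1$.

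Say that a candidate $x$ has *level $j$* if $x_{\le j}=\hat z_{\le j}$ and $|f_l(x)|\le\theta_j$ for all $l>j$. The point $\hat z$ has level $d$.

**Step 6 (descent):** Suppose that a candidate of level $j\ge1$ exists. We show that one of level $j-1$ exists. Write $y=\hat z_{<j}$ and $\theta=\theta_{j-1}$. Call a candidate *admissible* if

$$x_{<j}=y,\qquad|f_l(x)|\le\theta_j\ \ (l>j),\qquad\operatorname{Re}f_j(x)<0,\qquad\|x\|\le\Lambda^2.$$

*(a) A candidate $x$ of level $j$ is admissible.* By Eq. (8), its whole $\Phi_j$-fiber has norm at most $H_j+2$. For $j=d$, the sign condition follows from $A_d=2^K$. For $j<d$, we have $|N_j[J_j](\Phi_j(x))|\ge\kappa-\Lambda^{3K}\theta_j\ge\kappa/2$, and therefore $|J_j(x)|\ge\kappa_j$. Eq. (3) gives

$$\operatorname{Re}f_j(x)\le2^{M_j}+K-2^{K-1}+1<0.$$

*(b) An admissible candidate satisfies $\|x\|\le R$ and $|J_j(x)|^2\ge1/(2A_j)$.* If $\|x\|>R$, then Eq. (8) gives $|x_j|\ge\|x\|/2$. Thus

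$$|f_j(x)-x_j^{M_j}|\le H_0\|x\|^{M_j-1}\le|x_j|^{M_j}/4,$$

and Eq. (3) makes $\operatorname{Re}f_j(x)$ positive, a contradiction. The second bound is trivial for $j=d$. For $j<d$, it follows from

$$A_j\operatorname{Re}J_j^2=\operatorname{Re}x_j^{M_j}+c_j-\operatorname{Re}f_j\ge1/2.$$

Now choose an admissible candidate $x$ with $\operatorname{Re}x_j$ maximal. If $|f_j(x)|\le\theta$, it has level $j-1$ and we are done. Assume that $|f_j(x)|>\theta$. We derive a contradiction to maximality.

*(c) A local inverse.* Let $\rho\le2\Lambda$ be the distance from $x_j$ to the roots of $B_j(y,\cdot)$, and put $\rho'=\max(\rho,\theta^2)/2$. Consider the polydisc

$$U=\{(y,t,v):|t-x_j|<\rho',\ \|v-f_{>j}(x)\|<\sqrt{\theta_j}\}.$$

We claim that $\Phi_j$ has a holomorphic inverse branch on $U$ that passes through $x$ and on which $f_j$ has no zero.

Suppose that $\rho\ge\theta^2$. Then $|B_j(y,t)|\ge\kappa(\theta^2/2)^K$ on $U$. This exceeds $2\Lambda^{3K}\sqrt{\theta_j}$, so $N_j[f_jJ_j]$ has no zero on $U$. The proper map $\Phi_j$ is thus an unramified covering over the simply connected set $U$, which proves the claim.

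Suppose that $\rho<\theta^2$. By (b) and Step 3, the inverse function theorem provides a $2\Lambda$-Lipschitz inverse on the ball of radius $1/(4\Lambda^3)$ around $\Phi_j(x)$. This ball contains $U$. Over $U$, the value of $f_j$ differs from $f_j(x)$ by at most $2\Lambda^2\theta^2<\theta$, which proves the claim again.

In both cases, Eq. (8) bounds the branch by $3\Lambda$.

*(d) One move.* Choose a power of two $h\in[\rho'/(2\sqrt L),\rho'/\sqrt L]$. The second row of tests provides a rounding $\phi$ such that $t=\phi(y)$ satisfies

$$|t-x_j-h|\le(\rho+h)/L+2^{-L}\le h/2.$$

Hence $\operatorname{Re}t>\operatorname{Re}x_j$. Since $|t-x_j|\le2\rho'/\sqrt L$ and $L<1/\theta_j$, part (c) extends the germ in Eq. (9) to $|\lambda|<\sqrt L/2$.

On this disc, $\ln(f_j(\Gamma(\lambda))/f_j(x))$ is holomorphic and vanishes at $0$. Its real part is at most $\ln(\Lambda^{3K}/\theta)\le\sqrt L/100$. By the Borel–Carathéodory inequality, its modulus at $\lambda=1$ is at most $1/20$. By Eq. (3), $f_j(x)$ lies within angle $1/10$ of the negative axis. Thus $x'=\Gamma(1)$ satisfies

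$$\Phi_j(x')=(y,t,0),\qquad\operatorname{Re}f_j(x')\le-\theta/2.$$

Cauchy's estimate also gives $\|T_j(x,t)-x'\|\le6\Lambda(2/\sqrt L)^L\le2^{-L}$.

*(e) Returning to a candidate.* For $l>j$, the number $x_l'$ is a root of $G_{j,l}(y,t,\cdot)$, and all roots have modulus at most $3\Lambda$. The third row of tests provides a rounding $\phi_l$ with $|\phi_l(y,t)-x_l'|\le3\cdot2^{-L}$. Therefore

$$x''=(y,t,\phi_{j+1}(y,t),\dots,\phi_d(y,t))$$

is a candidate within $3\cdot2^{-L}$ of $x'$. Since $3\Lambda^{3K}2^{-L}\le\theta_j<\theta/2$, it is admissible. But $\operatorname{Re}x_j''>\operatorname{Re}x_j$, which contradicts maximality.

**Step 7 (the last level):** By induction, some candidate $x$ has level $0$, and $\|x\|\le H_0+1$. The polynomial $N_0[t-x_l]$ vanishes at $v=\Phi_0(x)$, $t=x_l$. Hence $|G_{0,l}(x_l)|\le\Lambda^{3K}\theta_0=\Lambda^{-3K}$. As $G_{0,l}$ is monic of degree at most $K$, it has a root within $\Lambda^{-3}$ of $x_l$.

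The fourth row of tests now gives a real point $x^\circ$ with $\|x^\circ-x\|\le\Lambda^{-2}$. Then $|f_d(x^\circ)|\le\theta_0+\Lambda^{-1}<1$, although $f_d\ge1$ on $\mathbb R^d$. So the family separates $z$. □

## A.4 PROOF OF THEOREM 4.5

*Proof.* We may assume that $r$ is even. Put $x_j=\tan(\vartheta_j/2)$ and $\omega=\prod_j(1+x_j^2)$. Multiplication by $\omega^r$ identifies real trigonometric polynomials of degree at most $r$ with real polynomials of degree at most $2r$ in each variable.

**A nonzero multiplier:** Let $P=\omega^r(Q-\gamma/2)$. For $I\subseteq\{1,\dots,d\}$, define $P_I$ in the same way after adding $\pi$ to each $\vartheta_i$ with $i\in I$. Then $\|P_I\|_1\le2^{O(dr)}$, and $P_I\ge\gamma\omega^r/2$ on $\mathbb R^d$.

Put $N=(2r+1)^d$, and round the coefficients of $24N(P_I/\gamma-1/4)$ to integers. Call the result $g_I$. The rounding error is at most $N\omega^r$ on $\mathbb R^d$ and at most $N$ on the unit polydisc. Hence $g_I\ge0$ on $\mathbb R^d$. On the polydisc, $\operatorname{Re}P_I\le\gamma/8$ implies $\operatorname{Re}g_I\le-2$.

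Let $w^2+P(z)=0$, and take $I=\{i:|z_i|>1\}$. Replace $z_i$ by $-1/z_i$ for $i\in I$, and replace $w$ by $w/\prod_{i\in I}z_i^r$. This real rational map gives a point $(z',w')$ with $\|z'\|\le1$ and $w'^2=-P_I(z')$. Apply Eq. (3) with a suitable $L=O(dr+\log(1/\gamma))$. Either its tests separate $w'$, or $\operatorname{Re}P_I(z')\le\gamma/8$. In the latter case, the family of Theorem 4.4 for $g_I$ separates $z'$.

Pull back these families for all $I$ and apply Lemma 4.2. After division by a power of $\omega$, we obtain $s=\sum_aq_a^2\ne0$ such that $s(Q-\gamma/2)$ is a trigonometric SOS. The $q_a$ have degree at most $E=(2^dr\log(1/\gamma))^{O(d^5)}$. Normalize the mean of $s$ to one, so that $s\le(2E+1)^d$.

**Strictness and size:** Let $\|v\|\le\eta=\gamma/(4drN)$. The Fourier coefficients of $Q-Q(\cdot+v)$ have absolute sum at most $\gamma/4$. Since $1\pm\cos\varphi=|1\pm e^{\mathrm i\varphi}|^2/2$, the function $\gamma/4+Q-Q(\cdot+v)$ is SOS. It follows that $s(\cdot+v)(Q-\gamma/4)$ is SOS.

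Let $\bar s=\sum_vs(\cdot+v)$, where $v$ ranges over the uniform grid of $(2E+1)^d$ points in $[0,\eta]^d$. Lagrange interpolation in each $e^{\mathrm iv_j}$ expresses every Fourier term of $q_a$ as

$$\hat q_a(\alpha)e^{\mathrm i\alpha\cdot\vartheta}=\sum_v\lambda_{\alpha,v}\,q_a(\vartheta+v),\qquad\sum_v|\lambda_{\alpha,v}|^2\le C_1=(E/\eta)^{O(dE)}.$$

By the SOS form of the Cauchy–Schwarz inequality, $C_1\sum_vq_a(\cdot+v)^2-|\hat q_a(\alpha)|^2$ is SOS. Sum over $a$ and $\alpha$. Parseval's identity shows that $C_2\bar s-1$ is SOS, where $C_2=(2E+1)^dC_1$. Consequently,

$$\frac{4C_2}\gamma\,\bar s\,Q=1+(C_2\bar s-1)+\frac{4C_2}\gamma\,\bar s\,(Q-\gamma/4)$$

has the required form, degree and size. □

## A.5 PROOF OF THEOREM 4.6

*Proof.* Keep the substitution of Appendix A.4. Expansion in Chebyshev polynomials gives $\|g_i\|_1\le2^{O(dr)}$. For a suitable $C=2^{O(dr)}$, the trigonometric polynomials

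$$\hat g_i=\frac{g_i}{C\omega^r}\quad(i\le\nu),\qquad\hat g_{\nu+j}=\frac{1-x_j^2}{2(1+x_j^2)}=\frac{\cos\vartheta_j}2$$

are bounded by $1/2$. At every point of the torus, one of them is at most $-\gamma'$, where $\gamma'=\gamma2^{-O(dr)}$. Indeed, within distance $\gamma2^{-O(dr)}$ of $X$, some $g_i$ with $i\le\nu$ is at most $-\gamma/2$. Everywhere else, including at infinity, one of the cosines is sufficiently negative.

We merge the constraints using Newman's construction. Let

$$L=\lceil\log(4(\nu+d)/\gamma')\rceil,\qquad N(t)=\prod_{l=0}^L(t+2^{-l})^L.$$

For $2^{-L}\le t\le1$, we have $|N(-t)|\le3^{-L}N(t)$, because some $2^{-l}$ is within a factor two of $t$. Put

$$t_i=\hat g_i+\gamma'/2,\qquad\rho_i=\frac{N(-t_i)^2}{N(t_i)^2+N(-t_i)^2}.$$

Then $\rho_i\ge1/2$ where $\hat g_i\le-\gamma'$, and $\rho_i\le9^{-L}$ where $\hat g_i\ge0$. Therefore $-\sum_i\rho_i\hat g_i\ge\gamma'/4$.

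The denominators are SOS and lie between $2^{-O(L^3)}$ and $2^{O(L^2)}$. Clearing them gives a positive trigonometric polynomial $Q=-\sum_i\tilde s_i\hat g_i$, where each $\tilde s_i$ is SOS. Both $\deg Q$ and $|\log Q|$ are bounded by $(d\nu r\log(2/\gamma))^{O(1)}$. After rescaling, Theorem 4.5 gives

$$-1=s'+\sum_is\,\tilde s_i\hat g_i.$$

Multiply by an even power $\omega^{2E}$ that clears all denominators. Each trigonometric SOS becomes a polynomial SOS, and so do the multipliers of the $g_i$, since products of the factors $1+x_j^2$ are SOS. Moving the SOS polynomial $\omega^{2E}-1$ to the right gives Eq. (4). The conversion produces degree $O(dE)$ and enlarges the coefficient bounds by a factor $2^{O(dE)}$. □

## A.6 PROOF OF THEOREM 5.1

*Proof.* Let $|y|\le R$ and $k\ge3R$. Lagrange's form of the remainder gives

$$0\le e^y-E_k(y)\le e^RR^{2k}/(2k)!\le3^{-k}.$$

The denominators in Eq. (2) thus lie in $[2/3,1+e^R]$. Moreover, $\sigma_l\le\sigma\le\sigma_u$, with both errors at most $2^{-k}$.

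By induction over the layers, on $X$ all relaxed activations lie in $[-1/2,3/2]$ and all relaxed pre-activations lie in $[-R,R]$. Since $\sigma$ is increasing and $1/4$-Lipschitz, the relaxed activations enclose the true ones. Their errors satisfy $e_0=0$ and $e_\ell\le n\beta e_{\ell-1}/4+2^{-k}$. Hence

$$q_k>0,\qquad0\le F-F_k\le R^m2^{-k}\qquad\text{on }X. \tag{10}$$

**Soundness:** System (5) implies $s_{d+1}p_k\ge1/2$ on $X$. Thus $p_k>0$, and $F>0$ by Eq. (10).

**Completeness:** For $k\ge k^*$, we have $\gamma/2\le F_k\le2R$. The recursion for $q^{(\ell)}$ gives $\deg p_k\le(4nk)^m$, and $|\ln q_k|\le(4nk)^m$ on $X$. Also $\log(1/\gamma)\le k$. Applying Theorem 4.6 to $g_1=-p_k/\max_Xp_k$ gives Eq. (1), with degree and logarithmic coefficient bound $(nk)^{O(md^6)}$.

**Running time:** Integrating over $X$ and expanding in Legendre polynomials bounds the Gram matrices of this solution by $2^{O(dD)}$. Adding a small multiple of the identity to each shows that the feasible set contains a ball of radius $2^{-(dD)^{O(1)}}$ inside a ball of radius $2^{O(dD)}$. The constraints have exact polynomial-time separation oracles. The ellipsoid method therefore finds a rational feasible point within the stated time (Grötschel et al., 1988). □

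## A.7 PROOF OF PROPOSITION 6.1

The argument uses a rescaled polynomial that is nonnegative but not SOS, as in Scheiderer (2018).

*Proof.* Put $\rho=\gamma^{1/7}$ and

$$M_\rho(x)=x_1^4x_2^2+x_1^2x_2^4-3\rho^2x_1^2x_2^2+\rho^6.$$

This polynomial is nonnegative, and $M_1$ is not SOS (Motzkin, 1967).

Take the neurons $\sigma(x_1+ix_2-j)$ for integers $0\le i\le6$ and $1\le j\le8$. By partial fractions, the span of $1$ and the functions $\sigma(u-j)$ consists of all $P(e^u)/\prod_j(e^u+e^j)$ with $\deg P\le8$. It contains functions $u^4+O(u^8)$ and $u^6+O(u^8)$. Taking $P(t)=(t-1)^8$, it also contains a function between two positive multiples of $u^8$ on $[-7,7]$. The fourth and sixth powers of the seven forms $x_1+ix_2$ span the binary forms of those degrees. Hence, after rounding, there are uniformly bounded rational output weights with

$$M_\rho+\rho^7\le F\le M_\rho+3\rho^7+O(\|x\|^8)\qquad\text{on }X.$$

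Both $\ln q_k$ and its gradient are bounded on $X$, uniformly in $k$. For $k\ge k^*$, Eq. (10) therefore gives

$$\rho^{-6}p_k(\rho x)/q_k(0)=M_1(x)+O(\rho)\qquad(x\in X).$$

An identity of degree $D$ as in the statement writes $p_k(\sin\vartheta)/q_k(0)=\|v(\vartheta)\|_2^2$, where $v$ is a uniformly bounded vector of trigonometric polynomials of degree $O(D)$. Bernstein's inequality and Taylor's theorem show that $\rho^{-3}v(\arcsin(\rho x))$ is within $O(D^4\rho)$ of a vector of cubics on $X$.

If $D^4\rho$ tended to zero along a sequence of instances, then $M_1$ would be a limit of SOS polynomials of degree at most six. That cone is closed, so this is impossible. Thus $D\ge c\rho^{-1/4}=c\gamma^{-1/28}$. □
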